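# Accelerating Gibbs Sampler Scans with Frustration

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Dobrushin's condition, the standard scans of a Gibbs sampler on $p$ variables mix in $O(p\log p)$ updates. We ask when a better scan, with the same update rule, can lower this order. For zero-field Ising models whose couplings have absolute row sums bounded below one, the answer depends on the signs of the couplings, which Dobrushin influence discards.

On a random regular graph of large fixed degree $d$, with couplings $\pm\beta/d$, the best scan needs $\Theta(p\log p)$ updates for the ferromagnet and $\Theta(p\log p/\log d)$ for the antiferromagnet. For the antiferromagnet on the complete graph, $O(p\log\log p)$ updates suffice, while every systematic scan and every fixed-weight random scan needs $\Omega(p\log p)$. For dense models given by a connected, piecewise continuous kernel at sufficiently high temperature, some scan mixes in $o(p\log p)$ updates if and only if the kernel is frustrated. The upper bounds rest on an entropy contraction inequality governed by a signed version of Dobrushin variation.

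## 1 Introduction

A Gibbs sampler [GG84] explores a multivariate distribution by redrawing one variable at a time from its conditional law. Its user must supply a *scan*, the sequence of variables to be redrawn. The usual choices are to cycle through a fixed order or to draw indices independently from fixed weights.

Mitliagkas and Mackey [MM17] proposed optimizing the entire sequence. Their Dobrushin-optimized Gibbs samplers (DoGS) minimize *Dobrushin variation*, a computable upper bound on total variation built from the influence matrix [DS85]. In the weakly dependent regime for which DoGS was designed, the usual scans already mix in $O(p\log p)$ updates, and any scan needs order $p$. The value of scan optimization for the full distribution therefore turns on the remaining logarithm. Hayes and Sinclair [HS07] proved that uniform random updates cannot avoid it on bounded-degree graphs.

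In this work, we show that designed scans can remove most of this factor, and we identify frustration as the mechanism. The memory of the starting state travels along paths of updates, and each path carries the product of the couplings it crosses. Dobrushin variation adds up the absolute values of these products. When both signs occur, a scan can be timed so that they cancel.

All of our results concern zero-field Ising models under the row-sum condition (1) below.

- If the total coupling strength is of order $p$, Dobrushin variation never certifies fewer than $\Omega(p\log p)$ updates. For ferromagnets, no scan does better (Theorem 2).
- For dense or expanding interactions, a *signed variation* controls the contraction of relative entropy, and hence mixing (Theorem 5).
- For such interactions close to a repulsive kernel, or to a kernel with frustrated resolvent, designed scans gain an arbitrarily large factor (Theorem 7).

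Section 2 fixes the setting and gives the lower bounds. Section 3 introduces signed variation, and Section 4 constructs the scans and reviews related work. Section 5 treats random regular graphs, the complete graph and dense kernels. Section 6 lists what remains open. Proofs appear in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean, $L^2$ and spectral norms, $e_i$ for a basis vector, and $\odot$ for the entrywise product. Absolute values and inequalities for vectors and matrices are entrywise. The vector $x^j$ is $x$ with entry $j$ negated. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the parameters $\alpha,B$ below and on any subscripts.

## 2 Gibbs sampling and optimal scan length

Our target is $\pi(x)\propto\exp(\frac12x^\top Jx)$ on $\{-1,1\}^p$, where $J$ is symmetric with zero diagonal and

$$\max_i\sum_j|J_{ij}|\le\alpha<1.\tag{1}$$

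Updating variable $i$ redraws $X_i$ with mean $\tanh((JX)_i)$. The Dobrushin influence of $j$ on $i$ lies between $\kappa|J_{ij}|$ and $|J_{ij}|$, where $\kappa=\operatorname{sech}^2\alpha$.

A scan is a sequence of indices $i_1,\dots,i_T$, possibly random, chosen independently of the chain. This includes the scans $(q_t)$ of [MM17], which draw $i_t\sim q_t$ independently. We call a deterministic scan a *word*. A *pass* is a word without repetitions, and a *sweep* is a pass containing every index. A *systematic scan* repeats one sweep.

**Definition 1 (Optimal scan length).** A scan *mixes* if the law $\pi_T$ of $X^T$ satisfies $\|\pi_T-\pi\|_{TV}\le1/4$ for every starting distribution. We write $T^*$ for the least length of a scan that mixes.

For a word $w=(i_1,\dots,i_T)$ and a matrix $N$, set

$$W(w;N)=B_{i_T}\cdots B_{i_1},\qquad B_i=I-e_ie_i^\top(I-N).$$

Two chains following $w$ can be coupled so that their vector of disagreement probabilities is at most $W(w;|J|)$ times its initial value [MM17]. Given an upper bound $\bar C$ on the influence matrix, the Dobrushin variation with unit weights is $\mathcal V=\mathbb E\,\mathbf 1^\top W(w;\bar C)\mathbf 1$. With $\bar C=|J|$, any $k$ sweeps give $\mathcal V\le p\alpha^k$, so $T^*=O(p\log p)$.

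**Theorem 2 (Lower bounds).** *Assume (1), fix $m>0$, and let $p$ be large.*

*(a) If $\sum_{ij}|J_{ij}|\ge mp$, every scan of length $T$ has $\mathcal V\ge\kappa mp\,e^{-C_mT/p}$.*

*(b) If in addition $J\ge0$, then $T^*\ge c_m\,p\log p$.*

*(c) For any $J$, a scan with i.i.d. indices needs at least $c\,p\log p$ steps to mix.*

## 3 Measuring scan quality with signed variation

To detect cancellation, we keep the signs in the matrix product.

**Definition 3 (Signed variation).** The *signed variation* of a word is $\mathrm{SV}(w)=\|W(w;J)\|$.

The matrix $W(w;J)$ would propagate the means of the spins if $\tanh$ were linear. We will show that it governs the whole distribution when interactions are spread over many neighbors.

**Definition 4 (Spread interactions).** Fix $B>0$. A matrix $J$ satisfying (1) is *$\gamma$-spread* if $|J|$ is within $\gamma$, in spectral norm, of a matrix with entries bounded in absolute value by $B/p$.

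Dense models with $|J_{ij}|\le B/p$ are $0$-spread. A model with couplings of size $\beta/d$ on a $d$-regular graph is $(\lambda/d)$-spread with $B=1$, where $\lambda$ bounds the absolute values of the nontrivial adjacency eigenvalues.

**Theorem 5 (Signed variation controls TV).** *There are constants $C$ and $C_L$ with the following property. Let $J$ be $\gamma$-spread, and let $w$ consist of $L$ passes and visit every variable. Suppose that $0<\rho\le1/4$ and*

$$CL^3\,\mathrm{SV}(w)^2+C_L\gamma^2\le\rho .$$

*Then, for $p\ge C_L$,*

$$T^*\le\frac{4L\,p\log p}{\log(1/\rho)}+C_L\,p\log\log p .$$

*A scan of this length that mixes is given by at most $C_L$ sweeps followed by repetitions of $w$.*

The proof shows that each repetition of $w$ multiplies relative entropy by roughly $\rho$, up to an error from the nonlinearity of $\tanh$. That error shrinks as the chain approaches equilibrium, as in Newton's method, and this accounts for the $\log\log p$ term.

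## 4 Improving scan quality with cancellation

We design scans from a continuum description of $J$. Let $\Omega$ be $[0,1]$ with finitely many points removed, including the endpoints. A *kernel* is a bounded symmetric function, continuous on $\Omega\times\Omega$, viewed also as an operator on $L^2[0,1]$. We identify $\mathbb R^p$ with step functions on $p$ equal cells, and $J$ with the step function $pJ_{ij}$.

Throughout this section $K$ is a kernel with $|K|\le B$ and $\sup_x\int|K(x,y)|\,dy\le\alpha$. Its *resolvent* $R=K+K^2+\cdots$ is again a kernel. We call $J$ a *$\gamma$-approximation* of $K$ if $J$ is $\gamma$-spread and $\|J-K\|\le\gamma$.

**Definition 6 (Frustration).** The *weight* of a walk $z_0,\dots,z_n$ in $\Omega$ under a kernel $F$ is $\prod_lF(z_{l-1},z_l)$. We say that $F$ is

- *connected* if any two points are joined by a walk of nonzero weight;
- *frustrated* if any two points are joined by a walk of negative weight;
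- *balanced* if $s(x)s(y)F(x,y)\ge0$ for some $s:\Omega\to\{-1,1\}$;
- *repulsive* if it is negative semidefinite.

A connected kernel is frustrated if it has a closed walk of negative weight, and is balanced otherwise. Under a frustrated kernel, any two points are joined by walks of both signs.

**Theorem 7 (Acceleration by scan design).** *Suppose that $K$ is repulsive or that $R$ is frustrated.*

*(a) For every $\epsilon>0$ there is $\gamma>0$ such that, for large $p$, every $\gamma$-approximation of $K$ has $T^*\le\epsilon\,p\log p$.*

*(b) If $K$ has finite rank, then for $0<\gamma\le c_K$ and $p\ge C_K$, every $\gamma$-approximation of $K$ has*

$$T^*\le C_K\,p\Big(\frac{\log p}{\log(1/\gamma)}+\log\log p\Big).$$

*In both cases the scan is deterministic.*

### 4.1 Constructing cancelling scans

Let $E\subseteq[0,1]$ be a finite union of intervals, and write $K_E=1_EK1_E$. Consider a pass that visits $E$ in random order and stops after a fraction $a\in(0,1]$ of it. Its average linear effect is the *pass operator*

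$$\Phi_{E,a}=I-\sum_{k\ge0}\frac{a^{k+1}}{(k+1)!}\,K_E^k\,1_E(I-K).$$

Algorithm 1 turns a product of pass operators into a word.

> **Algorithm 1: A word from pass operators**
>
> **Input:** pairs $(E_1,a_1),\dots,(E_n,a_n)$; accuracy $\gamma\le1$.
>
> 1. Split the indices into $M=\lceil(\gamma+1/p)^{-1/2}\rceil$ consecutive blocks of nearly equal size. To update a block is to update its variables in increasing order.
> 2. Begin $w$ by updating all blocks in increasing order.
> 3. For $l=1,\dots,n$, give each block contained in $E_l$ a fresh uniform time in $[0,1]$. Append the blocks with time at most $a_l$, in order of time.
> 4. End $w$ by updating all blocks in increasing order.
>
> **Output:** the word $w$, which has $n+2$ passes.

**Lemma 8 (Words realize pass operators).** *Let $V=\Phi_{E_n,a_n}\cdots\Phi_{E_1,a_1}$. With probability at least $1/2$, the output of Algorithm 1 satisfies*

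$$\mathrm{SV}(w)\le C\|V\|+C_V(\gamma+1/p)^{1/4}$$

*for all $\gamma$-approximations $J$ of $K$. Here $C_V$ depends on the list of pairs.*

For $E=[0,1]$ the pass operator equals $\phi_a(K)$, where

$$\phi_a(\lambda)=1-(1-\lambda)\frac{e^{a\lambda}-1}{\lambda}.$$

A complete sweep has $\phi_1(\lambda)=\sum_{k\ge1}\big(\frac1{k!}-\frac1{(k+1)!}\big)\lambda^k$, so $|\phi_1(\lambda)|\le|\lambda|$ on $[-1,1]$. An interrupted sweep can do better:

$$\phi_a(-\beta)=0\qquad\text{for }a=\frac{\log(1+\beta)}{\beta}\in(0,1).\tag{2}$$

A mode with negative eigenvalue overshoots equilibrium during a sweep, and stopping as it crosses zero erases it. Modes with positive eigenvalue do not overshoot, but they can be cancelled by routing them around a closed walk of negative weight.

**Proposition 9 (Exact cancellation).** *Suppose that $K$ is repulsive or that $R$ is frustrated. Let $\Pi$ be the orthogonal projection onto the span of finitely many eigenfunctions of $K$ with nonzero eigenvalues. Then some finite product $U$ of pass operators satisfies $\Pi U\Pi=0$.*

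### 4.2 Related work

The bound of Hayes and Sinclair [HS07] concerns randomly chosen sites. They also exhibit specially constructed dynamics that mix in $O(p\log p/\log d)$ steps at degree $d$. We keep the usual update rule and change only the order. For ferromagnets, lower bounds of order $p\log p$ were proved by Ding and Peres [DP11] for the uniform random scan and by Blanca and Zhang [BZ23] for the even–odd scan. Theorem 2(b) covers every scan under (1).

Dyer, Goldberg and Jerrum [DGJ06] and Diaconis [Dia13] asked whether deterministic orders can outperform random ones in natural interacting models. He et al. [HDMR16] obtained polynomial gaps on purpose-built targets, and general comparisons appear in [GM24, Kwo26]. Recent work optimizes fixed selection weights [Pow26], derives systematic scan bounds from entropy tensorization [BR26a], and analyzes the systematic scan of the mean-field ferromagnetic Potts model [BR26b]. These results do not give scans of length $o(p\log p)$ for the models of Section 5.

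Several of our ingredients have precedents. Placing zeros of a multiplier at eigenvalues is the idea behind Richardson iteration [You53]. Lee and Wright [LW19] averaged sweeps over random orders in coordinate descent. Inserting a short product that disrupts the dominant directions is familiar from the study of the lower spectral radius [BM15]. Our entropy argument uses conditional disagreement probabilities in the style of Marton [Mar96]. Our lower bounds use linear test statistics [Wil04], the disjoint balls of [HS07], and a complex characteristic root as in [MPS04].

## 5 Applications

In Sections 5.1 and 5.2 we fix $\beta\in(0,1)$, and the constants in $O$, $\Omega$ and $\Theta$ depend only on $\beta$.

### 5.1 Random regular graphs

**Corollary 10.** *Let $d\ge d_0(\beta)$ and $p\ge p_0(\beta,d)$. Let $G$ be a $d$-regular graph whose adjacency eigenvalues, other than the largest, lie in $[-3\sqrt d,3\sqrt d]$. Suppose that for at least half of the vertices, the ball of radius $\lfloor\frac18\log_dp\rfloor$ induces a tree. Then*

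$$T^*=\Theta(p\log p)\ \text{ for couplings }+\beta/d,\qquad T^*=\Theta\Big(\frac{p\log p}{\log d}\Big)\ \text{ for couplings }-\beta/d .$$

A uniformly random $d$-regular graph satisfies both hypotheses with probability tending to one, the first by Friedman's theorem [Fri08] and the second by counting short cycles. The two models have the same influence matrix, so DoGS treats them identically.

### 5.2 The complete graph

**Corollary 11.** *Let $J_{ij}=-\beta/p$ for $i\ne j$. Then $T^*=O(p\log\log p)$. Every systematic scan and every scan with i.i.d. indices needs $\Omega(p\log p)$ steps to mix.*

In both antiferromagnetic examples, the repeated word consists of two sweeps, one sweep interrupted as in (2), and two more sweeps.

### 5.3 A dichotomy for dense models

Given a kernel $K_0$, choose $z_i\in\Omega$ in the $i$-th cell and set $J_{ij}=\beta K_0(z_i,z_j)/p$ for $i\neq j$.

**Corollary 12.** *For every connected kernel $K_0$ there is $\beta_0>0$ such that, for each fixed $\beta\in(0,\beta_0)$,*

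$$T^*=\begin{cases}\Theta(p\log p)&\text{if }K_0\text{ is balanced},\\ o(p\log p)&\text{if }K_0\text{ is frustrated}.\end{cases}$$

*If $K_0$ is frustrated and piecewise constant, then $T^*=O(p\log\log p)$. The constants depend on $K_0$ and $\beta$.*

## 6 Discussion

Within Dobrushin's regime, the order of updates alone can change the order of the mixing time. Dobrushin variation gives the right order for ferromagnets with total coupling strength of order $p$. In frustrated models it can ask for $\log p$ sweeps where $\log\log p$ suffice.

We do not know whether $p\log\log p$ is optimal in Corollary 11. Beyond the temperature range of Corollary 12, a frustrated kernel may fail both hypotheses of Theorem 7, and we leave that case undecided. Our upper bounds do not cover lattices or external fields. Finally, the construction for frustrated resolvents uses widely separated scales, so its constants may be very large.

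## A Proofs

### A.1 Preliminaries

Under (1), the log-Sobolev inequality of [Mar19, GSS19] states that, for all $f\ge0$,

$$\operatorname{Ent}_\pi f\le C\,\mathbb E_\pi\sum_j\big(\sqrt{f(X^j)}-\sqrt{f(X)}\big)^2.\tag{3}$$

We use two standard consequences. First, $\mathbb E_\pi(u^\top X)^2\le C\|u\|^2$, since $\mathbb E_\pi X=0$. Second, by Herbst's argument, if flipping one spin changes $F$ by at most $\ell$, then $\pi(F\ge\mathbb E_\pi F+\lambda)\le e^{-c\lambda^2/(\ell^2p)}$.

**The update graph.** Let $N$ be symmetric with zero diagonal and absolute row sums at most $\alpha$. Let $w$ update each variable at most $L$ times. Create one *initial node* per variable, followed by one node per step, and let $i(t)$ be the variable of node $t$. The last node of each variable is *terminal*.

Set $A_{ts}=N_{i(t)i(s)}$ if $t$ is a step and $s$ is the latest node of $i(s)$ before $t$, and $A_{ts}=0$ otherwise. Then $W(w;N)$ is the block of $(I-A)^{-1}$ with terminal rows and initial columns.

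A path in this graph is determined by its first node and its sequence of variables. Hence $(|A|^k)_{ts}\le(|N|^k)_{i(t)i(s)}$. The matrix $|A|^k$ has row sums at most $\alpha^k$ and column sums at most $(L+1)\alpha^k$, so

$$|W(w;N)|\le\sum_{k\ge0}|N|^k,\qquad\big\||A|\big\|\le\sqrt{L+1},\qquad\big\|(I-|A|)^{-1}\big\|\le\frac{\sqrt{L+1}}{1-\alpha}.\tag{4}$$

If $w$ visits every variable, the term $k=0$ can be dropped from the first bound.

### A.2 Proof of Theorem 2

**Lemma 13 (Linear tests).** *Start from a product distribution and run a scan with independent (possibly deterministic) indices for $T\le p\log p$ steps. If $u\in[-1,1]^p$ and $\mathbb E\,u^\top X^T\ge p^{2/3}$, then the event $\{u^\top X\ge p^{2/3}/2\}$ has probability $1-o(1)$ under $\pi_T$ and $o(1)$ under $\pi$.*

*Proof.* By the coupling of Section 2 and (4), changing one spin at any time changes the conditional expectation of $u^\top X^T$ by at most $2/(1-\alpha)$. The Doob martingale that reveals the initial spins and then the steps therefore has bounded increments. So $\operatorname{Var}(u^\top X^T)\le C(T+p)$. Under $\pi$ the mean is zero and the variance is at most $Cp$. Apply Chebyshev's inequality. ∎

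**Lemma 14 (Positive products decay slowly).** *Let $N\ge0$ be symmetric with zero diagonal and row sums $r_i\le\alpha$. For a word of length $T$, the vector $b=W(w;N)\mathbf 1\in[0,1]^p$ satisfies*

$$\sum_{i:\,r_i>0}r_i\log(1/b_i)\le\frac{2T}{\log(1/\alpha)}.$$

*Proof.* Discard the variables with $r_i=0$, and put $c_i=\log(1/r_i)$. Start from $\ell=0$, and at each update of $i$ set $\ell_i\leftarrow c_i+(N\ell)_i/r_i$. By induction and Jensen's inequality, $\ell\ge0$ and $b\ge e^{-\ell}$.

This update maximizes, over coordinate $i$, the function

$$\Psi(\ell)=2\sum_ir_ic_i\ell_i-\ell^\top(\operatorname{diag}(r)-N)\ell .$$

If step $t$ changes $\ell_{i_t}$ by $\delta_t$, it raises $\Psi$ by $r_{i_t}\delta_t^2$. Let $\Lambda$ be the final value of $\sum_ir_ic_i\ell_i$. Since $\operatorname{diag}(r)-N$ is positive semidefinite, $\sum_tr_{i_t}\delta_t^2\le2\Lambda$. Cauchy–Schwarz and $r_ic_i^2\le1$ give

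$$\Lambda=\sum_tr_{i_t}c_{i_t}\delta_t\le\sqrt{2\Lambda T}.$$

Thus $\Lambda\le2T$, and the claim follows from $c_i\ge\log(1/\alpha)$. ∎

*Proof of Theorem 2.* Apply Lemma 14 with $N=\kappa|J|$. Jensen's inequality gives, for every word,

$$\sum_ib_i\ge\sum_ir_ib_i\ge\kappa mp\,e^{-C_mT/p}.$$

Since $\bar C\ge\kappa|J|$, this proves (a).

For (b), couple the chains $X^+\ge X^-$ started from $\pm\mathbf 1$ monotonically. By symmetry, $v=\mathbb EX^+$ equals $\frac12\mathbb E(X^+-X^-)$. Since $\tanh'\ge\kappa$ on $[-\alpha,\alpha]$, an update of $i$ leaves $v_i\ge\kappa(Jv)_i$. Hence

$$\mathbb EX^+\ge b.\tag{5}$$

For $T\le c_mp\log p$, Lemma 13 applies with $u=\mathbf 1$ to every word. The test event does not depend on the word, so random scans also fail to mix.

For (c), let $P=\sum_jq_jP_j$ be the one-step kernel, where $P_j$ updates $j$. Each $P_j$ is an orthogonal projection on $L^2(\pi)$, and it fixes the function $x_i$ when $j\ne i$. So $P$ is positive semidefinite and $\langle x_i,Px_i\rangle\ge1-q_i$. Two applications of Jensen's inequality give

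$$\sum_i\langle x_i,P^Tx_i\rangle\ge\sum_i(1-q_i)^T\ge p(1-1/p)^T .$$

Some starting state $x$ therefore has $\mathbb E\,x^\top X^T\ge p(1-1/p)^T$. Apply Lemma 13 with $u=x$. ∎

### A.3 Proof of Theorem 5

**Lemma 15 (Entropy contraction).** *Let $J$ be $\gamma$-spread with $\gamma\le c$, let $p\ge C_L$, and let $w$ consist of $L$ passes and visit every variable. Let $\nu$ have density $f$ with respect to $\pi$, where $\frac12\le f\le e^{\epsilon p}$ and $p^{-1/2}\le\epsilon\le1$. Then the law $\nu_1$ obtained by running $w$ from $\nu$ satisfies*

$$\mathrm{KL}(\nu_1\|\pi)\le\big(CL^3\,\mathrm{SV}(w)^2+C_L\gamma^2+C_L\sqrt\epsilon\,\big)\,\mathrm{KL}(\nu\|\pi)+1/p .$$

*Proof.* We bound the gradient of the density of $\nu_1$ at each point $x$, and then apply (3).

**Step 1: a tilted path measure.** Let $\bar w$ be $w$ reversed. Each $B_i$ is self-adjoint for the inner product given by $I-J$. Hence $W(\bar w;J)=(I-J)^{-1}W(w;J)^\top(I-J)$, and $\mathrm{SV}(\bar w)\le C\,\mathrm{SV}(w)$.

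Run $\bar w$ from $x$. Let $A$ be its update graph with $N=J$, let $Z$ be the vector of spins at all nodes, and let $\mu$ be the law of $Z$. With $h=AZ$,

$$\mu(Z)=\prod_{\text{steps }t}\frac{e^{Z_th_t}}{2\cosh h_t}.$$

By reversibility, $\nu_1$ has density $f_1(x)=\mathbb E_\mu f(Z_{\rm term})$, where $Z_{\rm term}$ lists the terminal spins. In particular $\frac12\le f_1\le e^{\epsilon p}$. Define $\tilde\mu=f(Z_{\rm term})\mu/f_1(x)$ and $H=H(x)=\mathrm{KL}(\tilde\mu\|\mu)$. Then

$$H\le\epsilon p+1,\qquad\mathbb E_{x\sim\nu_1}H(x)=\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu_1\|\pi).\tag{6}$$

For each node $t$ put

$$g_t=\sum_sA_{st}(Z_s-\tau_{st}),\qquad\tau_{st}=\frac12\int_{-1}^1\tanh\big(h_s+A_{st}(z-Z_t)\big)\,dz .$$

Flipping $Z_t$ multiplies the factors of $\mu$ belonging to later steps by $e^{-2Z_tg_t}$. The tilt involves only terminal spins. So under both $\mu$ and $\tilde\mu$,

$$\mathbb EZ_t=\mathbb E\tanh(h_t+g_t)\qquad\text{for each non-terminal step }t.\tag{7}$$

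For the initial node of variable $j$, the same observation gives

$$\mathbb E_{\tilde\mu}\,e^{-2x_jg_j}=\frac{f_1(x^j)}{f_1(x)},\qquad\mathbb E_\mu\,e^{-2x_jg_j}=1.\tag{8}$$

**Step 2: coupling.** Couple $Z\sim\tilde\mu$ and $Z'\sim\mu$ step by step, using the maximal coupling of the two conditional laws each time. Primes denote functions of $Z'$. Put $\delta=Z-Z'$, which vanishes on initial nodes.

For each step let $\theta_t=\mathbb E[Z_t\mid Z_{<t}]-\tanh h_t$, and let $\theta=0$ on initial nodes. The chain rule and Pinsker's inequality give $\mathbb E\|\theta\|^2\le2H$. The two conditional means at step $t$ differ by at most $|\theta_t|+(|A||\delta|)_t$. Thus $\mathbb E|\delta|\le\mathbb E|\theta|+|A|\,\mathbb E|\delta|$, and (4) gives

$$\big\|\mathbb E|\delta|\big\|\le C\sqrt{LH}.\tag{9}$$

We also need the conditional versions $D=\mathbb E[|\delta|\mid Z]$ and $D'=\mathbb E[|\delta|\mid Z']$. Suppose that, given both pasts, a value $z$ has probabilities $a$ and $a'$ in the two chains. The chance of disagreement is $(a-a')_+/a$ given $Z_t=z$, and $(a'-a)_+/a'$ given $Z'_t=z$. Both are at most $C_0|a-a'|$, where $C_0=2/(1-\tanh\alpha)\ge1/a'$. Given its own past, the future of either chain is independent of the past of the other. Therefore

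$$D\le C_0\big(|\theta|+|A|D\big),\qquad D'\le C_0\big(\mathbb E[|\theta|\mid Z']+|A|D'\big).$$

Cut each pass into runs of at most $c_1p$ consecutive steps. The variables in a run are distinct, so by spreadness the corresponding diagonal block of $|A|$ has norm at most $Bc_1+\gamma$. This is at most $1/(2C_0)$ for small $c_1$ and $\gamma$. The matrix $|A|$ is block triangular with at most $C_L$ diagonal blocks, the initial nodes forming a zero block. Hence the nonnegative matrix $(I-C_0|A|)^{-1}$ has norm at most $C_L$, and

$$\mathbb E\|D\|^2+\mathbb E\|D'\|^2\le C_LH.\tag{10}$$

**Step 3: the fields are small.** Every row of $J$ has Euclidean norm at most $\sigma=B/\sqrt p+\gamma$. Define $\bar A_{ts}=|J_{i(t)i(s)}|$, which dominates both $|A|$ and $|A|^\top$. Then $\|\bar A\|\le C_L$, and spreadness gives

$$\|\operatorname{diag}(u)\bar A\|\le C_L\big(\|u\|/\sqrt p+\gamma\|u\|_\infty\big)\quad\text{for all }u.\tag{11}$$

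The entries of $h$ and $g$ are bounded by $2L$. Since $\tanh$ is $1$-Lipschitz,

$$|h-h'|+|g-g'|\le\bar A(2I+\bar A)|\delta|.\tag{12}$$

Let $y=y(x)$ be the contribution of the initial nodes to $h$. On steps write $Z'=\tanh h'+\xi$, where the $\xi_t$ are martingale differences of variance at most one, and let $\xi=0$ on initial nodes. Then $h'=A\tanh h'+A\xi+y$, and each entry of $A\xi$ has second moment at most $\sigma^2$. By (4), $\mathbb E\|h'\|^2\le C_L(\sigma^2p+\|y\|^2)$.

Since $|\tanh h'_s-\tau'_{st}|\le2|A_{st}|$, the vector $g'$ is entrywise within $2L\sigma^2$ of $A^\top\xi$. So $\mathbb E\|g'\|^2\le C_L\sigma^2p$. Moreover, (9) gives $\mathbb E\|\delta\|^2=2\sum_t\mathbb E|\delta_t|\le C_L\sqrt{pH}$. Combining these bounds with (12) and (6),

$$r^2:=\sigma^2+\frac1p\,\mathbb E\big(\|h\|^2+\|g\|^2+\|h'\|^2+\|g'\|^2\big)\le C_L\Big(\gamma^2+\sqrt\epsilon+\frac{\|y\|^2}{p}\Big).\tag{13}$$

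**Step 4: linearization.** Call a vector $v$ *negligible* if $\|\mathbb E|v|\|\le C_Lr\sqrt H$. Negligibility is preserved by fixed matrices $Y$ with $\||Y|\|\le C_L$, and $\sigma\delta$ is negligible by (9).

For such $Y\ge0$ and any $u\in\{h,g,h',g'\}$, the vector $|u|\odot\bar AY|\delta|$ is also negligible. To see this, condition on whichever of $Z,Z'$ determines $u$. This replaces $|\delta|$ by $D$ or $D'$. Then apply (11), Cauchy–Schwarz and (10).

The inequality $|\tanh a-\tanh a'-(a-a')|\le(|a|+|a'|)|a-a'|$ gives

$$|\tau_{st}-\tau'_{st}-(A\delta)_s|\le|A_{st}||\delta_t|+(|h_s|+|h'_s|+4\sigma)(|A||\delta|)_s .$$

Multiply by $|A_{st}|$ and sum over $s$. Writing $\approx$ for equality up to a negligible vector, we obtain

$$g-g'\approx A^\top(I-A)\delta .$$

The same inequality for $\tanh$, together with (12), gives

$$\tanh(h+g)-\tanh(h'+g')\approx A\delta+A^\top(I-A)\delta .$$

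Its analogue for the exponential on a bounded interval gives, on initial nodes,

$$e^{-2x\odot g}-e^{-2x\odot g'}\approx-2x\odot A^\top(I-A)\delta .$$

Set $\zeta=(I-A^\top)(I-A)\mathbb E\delta$. By (4) and (9), $\|\zeta\|\le CL^{3/2}\sqrt H$. By (7), $\zeta\approx0$ on non-terminal steps. By (8), the vector $(f_1(x^j)/f_1(x)-1)_j$ is $\approx2x\odot\zeta_{\rm init}$.

The vector $(I-A^\top)^{-1}\zeta=(I-A)\mathbb E\delta$ vanishes on initial nodes. Reading off those rows yields

$$\zeta_{\rm init}\approx-W(\bar w;J)^\top\zeta_{\rm term}.$$

Consequently,

$$\sum_j\Big(\frac{f_1(x^j)}{f_1(x)}-1\Big)^2\le\big(CL^3\,\mathrm{SV}(w)^2+C_Lr^2\big)H(x).\tag{14}$$

**Step 5: averaging over $x$.** By (3) and $(\sqrt a-1)^2\le(a-1)^2$, the divergence $\mathrm{KL}(\nu_1\|\pi)$ is at most $C$ times the $\nu_1$-average of the left side of (14).

The function $\|y(x)\|^2$ has $\pi$-mean at most $C_L\sigma^2p$, and one flip changes it by at most $4L$. So $\|y\|^2/p\le C_L(\sigma^2+\sqrt\epsilon)$ outside a set of $\pi$-probability at most $e^{-2\epsilon p}$. That set has $\nu_1$-probability at most $e^{-\epsilon p}$, and contributes at most $C_Lpe^{-\sqrt p}\le1/p$. On its complement, apply (13), (14) and (6). ∎

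*Proof of Theorem 5.* We may assume $\rho\ge p^{-1/8}$, because at that value the first term of the bound is already $O(Lp)$. Enlarging $C_L$ ensures that $\gamma\le c$.

**Truncation.** Suppose a density $f\ge\frac12$ has relative entropy $\mathcal K$, and let $\lambda\ge2$. Replace $f$ by $\min(f,e^{\lambda-1})$ plus the constant that restores unit mass. The new density lies in $[\frac12,e^\lambda]$. Since $\mathbb E_\pi f\log_+f\le\mathcal K+1$, the change in total variation is at most $2(\mathcal K+1)/\lambda$.

**Burn-in.** Choose $\epsilon_0>0$ such that $C_L\epsilon_0^{1/4}\le1$ for the constant of Lemma 15, and such that $\epsilon_n=\epsilon_0^{(9/8)^n}$ satisfies $\sum_n8\epsilon_n^{1/8}\le1/30$.

After $k$ sweeps, the chain can be coupled to $\pi$ with expected Hamming distance at most $\alpha^kp$. From two states at distance $\ell$, the laws of one further sweep have log-likelihood ratio at most $4\ell$. By convexity, the relative entropy after $k+1$ sweeps is at most $4\alpha^kp$.

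Replace the current law by its average with $\pi$. It suffices to bring this average within $1/8$ of $\pi$. For a suitable $k\le C_L$, truncation makes its density lie in $[\frac12,e^{\epsilon_0p}]$ at a cost of $1/30$.

**First phase.** Suppose the density lies in $[\frac12,e^{\epsilon_np}]$ and $\epsilon_n>\rho^4$. By Lemma 15, one run of $w$ leaves relative entropy at most $2\epsilon_n^{5/4}p+1$. Truncating at $\lambda=p\max(\epsilon_{n+1},\rho^4)$ costs at most $8\epsilon_n^{1/8}$. After $O(\log\log p)$ runs, the density lies in $[\frac12,e^{\epsilon p}]$ with $\epsilon=\min(\epsilon_0,\rho^4)\ge p^{-1/2}$.

**Second phase.** Further updates preserve these density bounds. Each run now maps relative entropy $\mathcal K$ to at most $2\rho\mathcal K+1/p$, and $2\rho\le\sqrt\rho\le\frac12$. After $\lceil4\log p/\log(1/\rho)\rceil$ runs it is at most $3/p$.

Updates do not increase total variation, so the truncation costs add. By Pinsker's inequality the final distance is at most $2/30+O(p^{-1/2})\le1/8$. The number of runs did not depend on the starting distribution. ∎

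### A.4 Proof of Lemma 8

Let $Q$ be the $p\times p$ matrix obtained by averaging $K$ over cells. Its entries are at most $B/p$ in absolute value, its absolute row sums are at most $\alpha$, and $\|Q-J\|\le\gamma$. A superscript $\circ$ means that entries within a block are set to zero. Blocks have at most $2p/M$ variables, so

$$\big\||J-J^\circ|\big\|\le2B/M+\gamma,\qquad\|J^\circ-Q^\circ\|\le2\gamma,\qquad\|Q^\circ-K\|\le2\gamma+2B/M .$$

**Reduction to $Q^\circ$.** Let $A$ and $A^\circ$ be the update graphs for $J$ and $J^\circ$, and let $L=n+2$. Then $\|A-A^\circ\|\le(L+1)\||J-J^\circ|\|$. The resolvent identity and (4) give

$$\|W(w;J)-W(w;J^\circ)\|\le C_n(1/M+\gamma).$$

For $N\in\{J^\circ,Q^\circ\}$, updating a block $b$ acts as $I-1_b(I-N)$. Telescoping over the at most $LM$ block updates, with (4) bounding the partial products, gives

$$\|W(w;J^\circ)-W(w;Q^\circ)\|\le C_nM\gamma .$$

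From now on $N=Q^\circ$, which does not depend on $J$. Write $W(w;N)=FY_n\cdots Y_1F$, where $F$ is the fixed sweep and the $Y_l$ are the independent random passes. By (4), the entries of $F$ are at most $C/p$ in absolute value. In particular, $F$ maps $L^2$ boundedly to $L^\infty$.

**The mean.** A pass with parameters $(E,a)$ that visits the set $S$ acts as

$$Y=I-\sum_{k\ge0}N_<^k\,1_S(I-N),$$

where $N_<$ keeps the entries $(i,j)\in S^2$ for which the block of $j$ precedes that of $i$. Let $E'$ be the union of the blocks contained in $E$, so that $|E\triangle E'|\le C_V/M$.

A $k$-step walk in $E'$ contributes to $N_<^k1_S$ with probability $a^{k+1}/(k+1)!$ if its blocks are distinct, and never otherwise. From any starting index, the walks that repeat a block have total absolute weight at most $2Bk^2/M$. By symmetry, this also bounds their contribution in spectral norm. So $\mathbb EY$ is within $C/M$ of the pass operator $\Phi'$ built from $N$, $E'$ and $a$, restricted to step functions.

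Pass operators are bounded on $L^\infty$, and comparing the two series term by term gives

$$\|(\Phi'-\Phi_{E,a})f\|\le C\big(\|N-K\|+|E\triangle E'|^{1/2}\big)\|f\|_\infty .\tag{15}$$

By independence and telescoping, $\|\mathbb EW(w;N)\|\le C\|V\|+C_V(M^{-1/2}+\gamma)$.

**The fluctuations.** Each entry of $W(w;N)$ has the form $u^\top Y_n\cdots Y_1v$ with $\|u\|_\infty,\|v\|_\infty\le C/p$. By (4), every partial product has bounded absolute row and column sums. Inserting or deleting one block update therefore changes the entry by at most $C/(Mp)$. The same holds for redrawing one of the at most $nM$ random times.

The Efron–Stein inequality bounds the variance of each entry by $Cn/(Mp^2)$. So with probability at least $1/2$, the matrix $W(w;N)$ is within $C\sqrt{n/M}$ of its mean in Frobenius norm.

The total error is at most $C_V(M^{-1/2}+M\gamma)\le C_V(\gamma+1/p)^{1/4}$. ∎

### A.5 Proof of Proposition 9

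If $K$ is repulsive, take one factor $\phi_a(K)$ from (2) for each eigenvalue in question. These factors commute, and their product satisfies $U\Pi=0$.

Now suppose that $R$ is frustrated. We store the modes in short intervals, carry them along walks of both signs, and record the results in amounts that cancel.

Let $\psi=(\psi_1,\dots,\psi_r)^\top$ list orthonormal eigenfunctions spanning the range of $\Pi$. They are bounded and continuous on $\Omega$. Choose $x_1,\dots,x_r\in\Omega$ such that the vectors $v_a=\psi(x_a)$ form a basis of $\mathbb R^r$. Operators act on vector-valued functions componentwise. Since $I-K$ is invertible and commutes with $\Pi$, it suffices to find $U$ with

$$\int\psi\,\big((I-K)U\psi\big)^\top=0.\tag{16}$$

**Holding a set.** For a finite union of intervals $D$ with complement $E$, define

$$H_D=I-(I-K_E)^{-1}1_E(I-K).$$

The function $H_Df$ equals $f$ on $D$, and $\omega=(I-K)H_Df$ vanishes off $D$. The operator $\Phi_{E,1}$ fixes $H_Df$ and acts as $\phi_1(K_E)$ on functions supported in $E$. Hence, uniformly in $D$,

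$$\|\Phi_{E,1}^k-H_D\|\le C\alpha^k.\tag{17}$$

We have $H_Df=\omega+R\omega$, and $R$ is bounded. For small $|D|$ it follows that

$$\|\omega-1_Df\|_1\le C|D|\,\|1_Df\|_1,\qquad H_Df=R\omega\ \text{ off }D.\tag{18}$$

**The walks.** For each $a$, choose a walk of nonzero $R$-weight that starts at $x_a$ and later reaches every $x_b$ with accumulated weight of each sign. List the points of these $r$ walks consecutively as $z_1,\dots,z_n$. Let $a(t)$ be the walk containing position $t$, and let $c_t$ be its weight up to that position, with $c_t=1$ at the start of a walk.

For each $a,b$ and $s\in\{-1,1\}$, there is then a position $t=t(a,b,s)$ in walk $a$ with

$$s\,c_tR(z_t,x_b)>0 .$$

**The intervals.** Let $\epsilon>0$ be small and let $u\in[-1,1]^{r\times r}$. Choose pairwise disjoint intervals as follows, with left endpoints independent of $u$.

- The interval $I_t$ lies within $O(\epsilon)$ of $z_t$. Its length is $\epsilon^t$ if $t$ starts a walk, and $\epsilon$ otherwise.
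- The interval $O_{abs}$ lies within $O(\epsilon)$ of $x_b$. With $t=t(a,b,s)$, its length is $\epsilon^{n+1-t}(2+su_{ab})/|c_tR(z_t,x_b)|$.

For $t\le n$, let $D_t$ be the union of $I_t$, all $I_l$ such that $l>t$ starts a walk, and all $O_{abs}$ with $t(a,b,s)<t$. Let $D_{n+1}$ be the union of all $O_{abs}$. Set $f_0=\psi$ and $f_t=H_{D_t}f_{t-1}$.

We claim that for $1\le t\le n$, and for $x\notin D_t$ within $O(\epsilon)$ of one of the chosen points $z$,

$$f_t(x)=\epsilon^t\big(c_tR(z,z_t)\,v_{a(t)}+o(1)\big)\tag{19}$$

as $\epsilon\to0$, uniformly in $u$. We argue by induction, examining $f_{t-1}$ on each part of $D_t$.

- If $t$ starts a walk, then $I_t$ has been held throughout. On it, $f_{t-1}=\psi=v_{a(t)}+o(1)$.
- Otherwise $I_t$ is disjoint from $D_{t-1}$, and (19) gives $f_{t-1}=\epsilon^{t-1}(c_tv_{a(t)}+o(1))$ on it.
- The starting intervals of later walks still carry $\psi$, and contribute $O(\epsilon^{t+1})$ in $L^1$.
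- An interval $O_{abs}$ with $l=t(a,b,s)<t$ has been held at the value $f_l=O(\epsilon^l)$, and contributes $O(\epsilon^{n+1})$ in $L^1$.

In either of the first two cases, $f_{t-1}$ equals $\epsilon^t(c_tv_{a(t)}+o(1))/|I_t|$ on $I_t$. The other parts are of smaller order. So (18) and the continuity of $R$ prove (19).

**Exact cancellation.** By (19), the integral of $f_n$ over $O_{abs}$ is $\epsilon^{n+1}(s(2+su_{ab})v_a+o(1))$. On that interval, $\psi=v_b+o(1)$. Applying (18) once more and summing over $s=\pm1$,

$$\frac{1}{2\epsilon^{n+1}}\int\psi\,\big((I-K)f_{n+1}\big)^\top=\sum_{a,b}\big(u_{ab}+o(1)\big)\,v_bv_a^\top .$$

Fix $\epsilon$ so that each error is at most $1/2$ in absolute value. Replace each $H_{D_t}$ by $\Phi_{D_t^c,1}^k$, and call the resulting product $U(u)$. By (17), for one large $k$ and all $u$, the corresponding coefficients in the basis $(v_bv_a^\top)$ are $u+e(u)$ with $\max_{ab}|e_{ab}(u)|\le1$.

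The map $e$ is continuous, by the estimate (15) with $N=K$. Brouwer's theorem gives a fixed point $u=-e(u)$, and $U(u)$ satisfies (16). ∎

### A.6 Proof of Theorem 7

Fix $\eta\in(0,1)$, and let $\Pi$ project onto the eigenfunctions of $K$ with eigenvalue greater than $\eta$ in absolute value. There are finitely many, since $K$ is compact. Take $U$ from Proposition 9, with $n$ factors, and set $V=\phi_1(K)^kU\phi_1(K)^k$. Since $U=(I-\Pi)U+\Pi U(I-\Pi)$ and $|\phi_1(\lambda)|\le|\lambda|$,

$$\|V\|\le2\|U\|\eta^k .$$

Lemma 8 gives a word with $L=n+2k+2$ passes and $\mathrm{SV}(w)\le C\|U\|\eta^k+C_V(\gamma+1/p)^{1/4}$.

Choose $k$ large, then $\gamma$ small and $p$ large. We obtain $L\le3k$, and Theorem 5 applies with $\rho=\eta^k$. Hence

$$T^*\le\frac{12\,p\log p}{\log(1/\eta)}+C_L\,p\log\log p .$$

Since $\eta$ can be arbitrarily small, this proves (a).

If $K$ has finite rank, let $\Pi$ project onto its range and take $k=1$. Then $V=0$, and Theorem 5 applies with $\rho=C_K(\gamma+1/p)^{1/2}$. This proves (b). ∎

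### A.7 Proofs of Corollaries 10–12

*Proof of Corollary 10.* The ferromagnetic case follows from Theorem 2(b) and the general upper bound in Section 2. The antiferromagnet is a $(3/\sqrt d)$-approximation of the constant kernel $-\beta$, which is repulsive of rank one. Theorem 7(b) gives its upper bound.

For the lower bound, let $k=\lfloor\frac18\log_dp\rfloor$ and consider any scan of length $T\le cpk$. Define $b=W(w;\kappa|J|)\mathbf 1$ for the realized word $w$. By Lemma 14, at least $3p/4$ vertices have $\mathbb E\log(1/b_i)\le CT/p$. At least $p/4$ of these also have a tree ball of radius $k$. From them, greedily choose a set $S$ of at least $p^{3/4}/8$ centers with disjoint balls.

Start the chain with $X_j=(-1)^{\operatorname{dist}(i,j)}$ in the ball around each $i\in S$. Fix a word and a center, and negate the spins at odd distance from that center. At distances below $k$, the resulting chain has the same start and update rule as the ferromagnet started from $\mathbf 1$.

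Couple these two chains maximally. By induction on time, they disagree at a vertex at distance $l\le k$ with probability at most $\beta^{k-l}$. So (5) gives

$$\mathbb E[X_i^T\mid w]\ge b_i-2\beta^k\qquad(i\in S).$$

By Markov's and Jensen's inequalities, with probability at least $0.9$ the average of $b_i$ over $S$ is at least $e^{-10CT/p}$. This is at least $\beta^{k/2}$ when $c$ is small. For $d\ge1/\beta$ we have $\beta^{k/2}\ge p^{-1/16}$. On this event, for large $p$, the sum $\sum_{i\in S}X_i^T$ has conditional mean at least $p^{11/16}/16\ge p^{2/3}$. Lemma 13 gives total variation at least $0.9-o(1)$. ∎

*Proof of Corollary 11.* The model is a $(1/p)$-approximation of the kernel $-\beta$, so Theorem 7(b) gives the upper bound. Theorem 2(c) covers i.i.d. scans. By symmetry, it remains to treat the systematic scan in the order $1,\dots,p$. Let $W$ be the signed matrix of one such sweep.

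The entire function $1+\beta(1-e^{-z})/z$ is nonconstant, has exponential type, and tends to $1$ as $z\to+\infty$. It is therefore not of the form $e^{az+b}$, and by Hadamard's factorization theorem it has a zero. By Hurwitz's theorem, for large $p$ there are uniformly bounded $z_p$ with

$$1+\frac\beta p\sum_{l=1}^{p-1}e^{-z_pl/p}=0 .$$

The vector $v_i=e^{z_pi/p}$ then satisfies $Wv=e^{z_p}v$. For each $k$, a constant multiple $u\in[-1,1]^p$ of its real or imaginary part has $\sum_i|(W^ku)_i|\ge cp\,e^{-Ck}$.

Start from independent spins with means $p^{-1/8}u$. Write each spin as its conditional mean plus a martingale difference. The fields $h_t$ used in the updates then satisfy

$$\|h_t\|_{L^2}\le\beta\max\big(p^{-1/8},\max_{s<t}\|h_s\|_{L^2}\big)+p^{-1/2},$$

so $\mathbb Eh_t^2\le Cp^{-1/4}$. Now $|\tanh h-h|\le h^2$, and $(I-|A|)^{-1}$ has row sums at most $1/(1-\beta)$. After $k$ sweeps we therefore have, entrywise,

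$$\mathbb EX^{kp}=p^{-1/8}W^ku+O(p^{-1/4}).$$

For $k=\lfloor c\log p\rfloor$ with $c$ small, $\sum_i|\mathbb EX_i^{kp}|\ge p^{2/3}$. Lemma 13, applied to the signs of these means, shows that $k$ sweeps do not mix. No shorter prefix mixes either, since updates do not increase total variation. ∎

*Proof of Corollary 12.* Let $K=\beta K_0$ with $\sup|K|\le1/3$. Then $J$ is $0$-spread, and $\|J-K\|\to0$ by dominated convergence. If $K_0$ is piecewise constant, then $K$ has finite rank and $\|J-K\|=O(p^{-1/2})$.

If $K_0$ is balanced, negating some spins makes $J\ge0$, with total coupling strength of order $p$. Theorem 2(b) and the general upper bound give $T^*=\Theta(p\log p)$.

Suppose $K_0$ is frustrated. The resolvent has norm at most $1/2$ on $L^\infty$, so $K=R-R^2+R^3-\cdots$ pointwise. Whenever $K(x,y)\ne0$, some walk of nonzero $R$-weight thus joins $x$ to $y$, and $R$ is connected. Since $R=\beta K_0+O(\beta^2)$ uniformly, a fixed closed walk of negative $K_0$-weight has negative $R$-weight for small $\beta$. So $R$ is frustrated, and Theorem 7 applies. ∎
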